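# Shared Reservations in Proactive Flow Setup: Exact Approximation Thresholds for One Server and Equal Bandwidths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Proactive flow setup prepares rules and bandwidth for a mobile user at several cells before the user moves. The formulation of Zeng et al. charges a separate path for each cell, although the user will need only one. We ask how well the flow setup hit ratio can be optimized when a user's alternatives share their resources. Sharing raises the optimum by a factor of up to ζ, the largest number of candidate cells of a user. For one edge server and equal bandwidth demands, we determine the exact approximation thresholds, assuming P ≠ NP. Under default routing on a tree, a deterministic algorithm achieves 1/2 at every depth, and 1/2 + ε is NP-hard when ζ is unrestricted. Under dynamic routing in a directed network, the threshold is 1/ζ for every ζ ≥ 2, and an algorithm that ignores sharing attains it. For default routing we also give two randomized extensions. One achieves 1/2 − 2δ for unequal demands that are at most a δ fraction of every link capacity. The other achieves 1/4 for equal demands when users may also reuse their current paths.**

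***Index Terms*—Software-defined networking, mobile edge computing, shared reservation, approximation algorithm, ballot theorem.**

## I. Introduction

When a user of a software-defined mobile edge network enters a new small cell, its traffic waits until the controller has installed flow rules. The controller can avoid this delay by preparing likely cells in advance. Zeng et al. [1] formulated the problem of doing so within the available bandwidth and flow table (TCAM) space. Their objective is the total flow setup hit ratio (FSHR), the expected number of users who find their next cell prepared.

In that formulation, every prepared pair of a user and a cell is a separate flow. If six neighboring cells are prepared for one user and their paths meet at a macro cell, the user's bandwidth is reserved six times on the next link. But the user moves to at most one of these cells. A single reservation on that link, and a single rule at the macro cell, would give the same service guarantee.

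In this paper, we ask how much of the gain from such sharing a polynomial-time controller can obtain. A user now occupies a tree instead of several paths. At each branching point, the controller must decide which users continue into each branch, and rounding can lose something at every tier. We show that under default routing these losses never add up to more than one half. Under dynamic routing, it is NP-hard to guarantee any fixed fraction of the optimum beyond what is available without sharing.

Our contributions, all for a single edge server, are as follows.

- For default routing with equal bandwidths, we give a deterministic 1/2-approximation for any depth and any number of bottlenecks (Theorem 3). When ζ is unrestricted, 1/2 + ε is NP-hard (Theorem 1). More generally, we find the exact threshold for every finite set of allowed capacities that contains 1.
- For dynamic routing in directed networks with equal bandwidths, we show that the threshold is exactly 1/ζ for every ζ ≥ 2 (Theorems 2 and 6).
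- For default routing, we obtain randomized ratios of 1/2 − 2δ for unequal demands that are at most δ times every link capacity (Theorem 4), and 1/4 for equal demands with reuse of current paths (Theorem 5).

Section II reviews related work, and Section III gives an example. Section IV defines the problems and states their complexity. Sections V and VI present the algorithms. Section VII evaluates the thresholds numerically, and Section VIII concludes. The hardness proofs are in the appendices.

## II. Related Work

### A. Advance Reservation and Selective Multicast

MoRule [2] and Mobi-Flow [3] place rules according to predicted mobility. Zeng et al. [1] maximize the FSHR under both resource limits. They give a multidimensional-knapsack algorithm for default routing. For dynamic routing they give a heuristic, which is a 2-approximation on a tree with one bottleneck. Their model allows several servers and arbitrary demands. Its guarantees refer to the optimum without sharing, which can be ζ times smaller than ours.

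Preparing a tree toward a mobile user's possible locations is an old architectural idea, found in virtual connection trees [4] and MRSVP [5]. After reversing the links, our problem is a weighted, offline, single-source form of selective multicast [6]. Goel, Henzinger, and Plotkin [7] give a polylogarithmically competitive online algorithm for multicast admission. Henzinger and Leonardi [8] give an offline constant-factor approximation on trees with unit capacities. Cheriyan and Salavatipour [9] prove polynomial hardness for packing directed Steiner trees, where each tree must reach all terminals. We know of no earlier exact threshold for single-source selective multicast on capacitated trees of unrestricted depth, or in terms of the group size on directed graphs.

### B. Coverage and Rounding

With only two tiers, the default routing problem is the additive case of two-stage submodular maximization [10]. It contains maximum coverage, whose threshold is 1 − 1/e [11]. Barman, Fawzi, and Fermé [12] extend that threshold to concave coverage objectives. Our reduction for trees uses their form of label cover and follows the list-decoding argument of [11], [12]. The new ingredient is a gadget that reveals random ranks one tier at a time.

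Our rounding is a form of contention resolution [13], analyzed with the classical ballot theorem [14], [15]. The ballot bound can fail for independent points with different distributions [16], so we sample identically distributed tickets instead of rounding each user separately. Our reduction for dynamic routing combines the crossing gadget of Guruswami et al. [17] with lexicographic orders that have short common subsequences, as in [18].

## III. Motivation

Consider four users with unit demands and six small cells, one for each pair of users. Each user moves to each of its three cells with probability 1/3. Every cell has one spare rule. All cells are attached to a macro cell whose uplink has room for two flows.

With separate reservations, the uplink admits two user–cell pairs, so the total FSHR is 2/3. With sharing, it admits two *users*. Between them they can use five of the six cells, so the total FSHR is 5/3.

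A fractional solution does better still. It admits half of every user on the uplink and at each of that user's cells, and has value 2. Rounding it must therefore lose something at the macro cell. In a deeper network, the users that survive one tier face the same difficulty at the next. Our task is to bound these losses together.

## IV. Formulation and Analysis

### A. Network Model

The network is a directed graph $G=(V,L)$ with one edge server $d$. Node $u\ne d$ has $\mathcal C_u$ available TCAM entries, and link $(u,v)$ has available bandwidth $\mathcal C_{u,v}$.

There are $n$ users. User $i$ has bandwidth demand $b^i$, current cell $\varsigma^i$, and a set $\mathbb S^i$ of other candidate cells. It moves to $s\in\mathbb S^i\cup\{\varsigma^i\}$ with probability $\mathcal P^{i,s}$. We write $\zeta=\max_i|\mathbb S^i|$ and $[k]=\{1,\dots,k\}$.

As in [1], the optimization imposes no geometry on the candidate sets, and ongoing flows are not part of it. An ongoing flow keeps its own resources, as in a make-before-break handover. Section V-D relaxes this convention.

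### B. Problem Formulation

A *shared setup* gives each user $i$ a tree $T^i\subseteq G$ directed toward $d$, possibly consisting of $d$ alone. The user holds one rule at each node of $T^i-d$ and bandwidth $b^i$ on each link of $T^i$. The constraints are

$$|\{i:u\in T^i\}|\le \mathcal C_u\quad(u\neq d),\qquad \sum_{i:(u,v)\in T^i}b^i\le \mathcal C_{u,v}. \tag{1}$$

They hold for every outcome of the movements, so nothing is overbooked. The objective is the total FSHR of [1],

$$\mathcal R=\sum_i\mathcal P^{i,\varsigma^i}+\sum_i\ \sum_{s\in\mathbb S^i\cap T^i}\mathcal P^{i,s}. \tag{2}$$

*1) Shared flow setup with default routing (SFS-DF):* Each node $u\neq d$ has a fixed next hop $u^+$. The links $(u,u^+)$ form a tree directed toward $d$, and each $T^i$ must be a subtree of it. A node with $u^+=d$ is a *gateway*.

The default routing model of [1] charges TCAM only at the cell where a flow enters. To obtain that case, represent each cell by a pendant leaf carrying its TCAM limit, and make all other tables large.

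When all demands equal $b$, the two constraints at $u$ merge into one capacity,

$$c_u=\min\{\mathcal C_u,\lfloor \mathcal C_{u,u^+}/b\rfloor\}.$$

*2) Shared flow setup with dynamic routing (SFS-DY):* The trees $T^i$ are arbitrary.

### C. Problem Analysis

A *per-cell setup*, as in [1], selects pairs $(i,s)$ and a path from $s$ to $d$ for each pair. Every path pays separately for its resources.

*Proposition 1:* Under either routing strategy, a per-cell setup can be converted in polynomial time into a shared setup of at least the same value. The shared optimum is at most $\zeta$ times the per-cell optimum, and this factor is attained.

*Proof:* The union of a user's paths contains a tree directed toward $d$ that spans all nodes of the union. This tree uses no additional resources.

Conversely, given a shared setup, keep for each user only the path from its most probable prepared cell. This is a per-cell setup, and it retains at least $1/\zeta$ of (2). For tightness, take one user that moves uniformly to one of $\zeta$ cells, all behind a link with room for one flow. □

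### D. Problem Complexity

A $\rho$-approximation returns at least $\rho$ times the optimum, in expectation if it is randomized.

Let $\Gamma=\{\gamma_1<\dots<\gamma_h\}$ be a set of integers with $\gamma_1=1$. A *$\Gamma$-instance* is an equal-bandwidth SFS-DF instance in which $c_u\in\Gamma$ at every node $u\ne d$ other than the gateways. Using binomial and Poisson variables, define

$$\varphi_1(N)=\min\{N,1\},\qquad \varphi_l(N)=\mathbb E\,\varphi_{l-1}\!\Big(\mathrm{Bin}\big(\min\{N,\gamma_l\},\gamma_{l-1}/\gamma_l\big)\Big), \tag{3}$$

$$\alpha(\Gamma)=\mathbb E\,\varphi_h(\mathrm{Poi}(\gamma_h)). \tag{4}$$

*Theorem 1:* For every fixed $\Gamma$ and $\varepsilon>0$, it is NP-hard to approximate SFS-DF within $\alpha(\Gamma)+\varepsilon$ on $\Gamma$-instances with unrestricted $\zeta$. Consequently, a $(1/2+\varepsilon)$-approximation for equal-bandwidth SFS-DF is NP-hard. Both statements hold whether only TCAM or only bandwidth is scarce.

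*Proof:* See Appendix A. □

*Theorem 2:* Fix $\zeta\ge2$ and $\varepsilon>0$. Consider SFS-DY with equal bandwidths and $\zeta$ candidate cells per user. It is NP-hard to distinguish instances with optimum $n$ from instances with optimum at most $(1/\zeta+\varepsilon)n$.

*Proof:* See Appendix B. □

## V. Algorithm Design for Default Routing

### A. Algorithm Design

We begin with equal bandwidths. The subtrees behind different gateways are independent, so we treat one gateway $g$ at a time. Put $K=\min\{c_g,n\}$ and assume $K\ge1$, since otherwise nothing can be prepared behind $g$. Replace each $c_u$ by the minimum of $K$ and the capacities on the path from $u$ to $g$. This does not change the feasible setups.

*1) Linear Relaxation:* Let $y^i_u$ relax the indicator of $u\in T^i$, with $y^i_d=1$. We solve

$$\max\sum_i\sum_{s\in\mathbb S^i}\mathcal P^{i,s}y^i_s\quad\text{s.t.}\quad 0\le y^i_u\le y^i_{u^+},\qquad \sum_i y^i_u\le c_u. \tag{5}$$

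The first term of (2) is a nonnegative constant, so it suffices to approximate (5).

*2) Ticket Rounding:* A *ticket* is a pair $(i,\theta)$ with $0<\theta\le1$. It *covers* node $u$ if $\theta\le y^i_u$. A ticket that covers $u$ also covers $u^+$.

---

**Algorithm 1** Ticket Rounding

1. Solve (5).
2. Draw $K$ independent tickets in sequence. Each has density $1/K$ on $\{(i,\theta):0<\theta\le y^i_g\}$. With the remaining probability it is blank and covers nothing.
3. *Honor* a ticket at $u$ if it covers $u$ and, at every node $v$ on the path from $u$ to $g$, fewer than $c_v$ earlier tickets cover $v$.
4. Let $T^i$ consist of $d$ and all nodes at which some ticket of user $i$ is honored.

---

A ticket honored at $u\ne g$ is also honored at $u^+$, so each $T^i$ is a subtree. Only the first $c_u$ tickets covering $u$ can be honored there, so (1) holds.

### B. Algorithm Analysis

The first lemma is a classical form of the ballot theorem [14], [15]. We include its short proof.

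*Lemma 1:*

(a) Let $0\le N\le K$ be integers with $K\geq1$, and draw $N$ independent uniform points from $(0,K]$. With probability exactly $1-N/K$, each interval $(0,k]$, $k\in[K]$, contains fewer than $k$ points.

(b) Let $F_0\subseteq\dots\subseteq F_k$ be sets, $c_0,\dots,c_k$ positive integers, and $0<r\le1$. Suppose a Poisson process has at most $rc_l$ points in $F_l$ in expectation, for each $l$. With probability at least $1-r$, every $F_l$ contains fewer than $c_l$ points.

*Proof:* (a) The cases $N=K$ and $K=1$ are immediate. Otherwise the condition for $k=K$ holds automatically. Condition on the number $N'\le K-1$ of points in $(0,K-1]$. These points are independent and uniform there. By induction on $K$, the probability is $\mathbb E[1-N'/(K-1)]=1-N/K$.

(b) The counts have the same joint law as those of a rate-$r$ process on intervals $(0,x_l]$ with $x_l\le c_l$. Put $K=\max_l c_l$, and let $N$ count the points of this process in $(0,K]$. By (a), the probability is at least $\mathbb E\max\{0,1-N/K\}\ge1-r$. □

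The next experiment links the algorithm to the hardness bound. Draw independent uniform points $\xi_1,\dots,\xi_N$ from $(0,K]$. Say that index $t$ *wins* if $\xi_t\le1$ and, for each $\gamma\in\Gamma$, fewer than $\gamma$ earlier points are at most $\gamma$. Since $1\in\Gamma$, at most one index wins. Let $\Phi^\Gamma_K(N)$ be the probability that one does.

*Lemma 2:*

(a) Each $\varphi_l$ is nondecreasing and concave. For $K\ge\gamma_h$, the same holds for $\Phi^\Gamma_K$, and $\Phi^\Gamma_K(N)=\mathbb E\,\varphi_h(\mathrm{Bin}(N,\gamma_h/K))$.

(b) For every $K$ we have $\Phi^\Gamma_K(K)\ge\alpha(\Gamma)$, and $\Phi^\Gamma_K(K)\to\alpha(\Gamma)$ as $K\to\infty$.

(c) We have $\Phi^\Gamma_K(K)\ge (K+1)/(2K)$, with equality if $\Gamma=[K]$. In particular,

$$\tfrac12\le\alpha([h])\le\tfrac12+\tfrac1{2h}. \tag{6}$$

*Proof:* (a) Let $f$ be nondecreasing and concave, and write $\Delta f(x)=f(x+1)-f(x)$. The first difference of $N\mapsto\mathbb E f(\mathrm{Bin}(N,p))$ is $p\,\mathbb E\,\Delta f(\mathrm{Bin}(N,p))$, which is nonnegative and nonincreasing. Replacing $N$ by $\min\{N,\gamma\}$ also preserves both properties. It remains to prove the formula.

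Start with the points that are at most $\gamma_h$. For $l=h,\dots,1$, keep the first $\gamma_l$ current points and then, if $l>1$, discard those exceeding $\gamma_{l-1}$. At stage $l$, given their indices, the current points are independent and uniform on $(0,\gamma_l]$. By (3), some point remains with probability $\mathbb E\,\varphi_h(\mathrm{Bin}(N,\gamma_h/K))$.

A winning point clearly remains. Conversely, suppose point $t$ remains. No earlier point was removed for lack of room, because $t$ would have been removed with it. So all earlier points that are at most $\gamma_l$ are present at stage $l$, and there are fewer than $\gamma_l$ of them. Thus $t$ wins.

(b) The limit follows from (a), since $\varphi_h$ is bounded and $\mathrm{Bin}(K,\gamma_h/K)$ converges to $\mathrm{Poi}(\gamma_h)$. For $K\ge\gamma_h$, the inequality follows because a concave function has at least as large an expectation under a binomial law as under the Poisson law with the same mean [12, Lemma 2.2].

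For $K<\gamma_h$, put $\Gamma'=\Gamma\cap[K]$. The omitted conditions are vacuous for $K$ points, so $\Phi^\Gamma_K(K)=\Phi^{\Gamma'}_K(K)\ge\alpha(\Gamma')$. Removing conditions can only increase the probability of a win. Taking limits gives $\alpha(\Gamma')\ge\alpha(\Gamma)$.

(c) By Lemma 1(a), index $t$ wins with probability at least $\frac1K(1-\frac{t-1}{K})$, with equality if $\Gamma=[K]$. Sum over $t\in[K]$. Then (6) follows from (b). □

*Lemma 3:* Suppose every positive capacity $c_u<K$ belongs to $\Gamma$. For every user $i$ and cell $s$ behind $g$, Algorithm 1 satisfies

$$\Pr[s\in T^i]\ge \Phi^\Gamma_K(K)\,y^i_s .$$

*Proof:* Assume $y^i_s>0$, and let $s=u_1,\dots,u_k=g$ be the default path. Let $E_0$ be the set of tickets of user $i$ that cover $s$. For $l\ge1$, let $E_l$ be the set of all tickets that cover $u_l$. Put $c_0=1$ and $c_l=c_{u_l}\geq 1$. Then

$$E_0\subseteq E_1\subseteq\dots\subseteq E_k,\qquad \Pr[E_0]=y^i_s/K,\qquad \Pr[E_l]\le c_l/K .$$

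Because the sets are nested, we can attach to ticket $t$ a uniform point $\xi_t\in(0,K]$, independently for different $t$, so that the ticket lies in $E_l$ exactly when $\xi_t\le K\Pr[E_l]$. In particular, membership in $E_l$ implies $\xi_t\le c_l$.

Let $A_t$ be the event that ticket $t$ lies in $E_0$ and, for each $l\ge0$, fewer than $c_l$ earlier tickets lie in $E_l$. Each $A_t$ implies $s\in T^i$. The condition for $l=0$ makes these events disjoint.

Let $\beta_t$ be the probability that, for each $\gamma\in\Gamma$, fewer than $\gamma$ of $\xi_1,\dots,\xi_{t-1}$ are at most $\gamma$. Conditions with $c_l=K$ are vacuous, and all other $c_l$ lie in $\Gamma$. Hence $\Pr[A_t]\ge\beta_t\,y^i_s/K$. Finally, $\sum_{t=1}^K\beta_t/K=\Phi^\Gamma_K(K)$. □

*Theorem 3:* Equal-bandwidth SFS-DF has a deterministic polynomial-time $\left(\frac12+\frac1{2n}\right)$-approximation. On $\Gamma$-instances, the same algorithm is an $\alpha(\Gamma)$-approximation.

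*Proof:* Apply Lemma 3 with $\Gamma=[K]$, and then Lemma 2(c) with $K\le n$. This gives the first ratio in expectation. In a $\Gamma$-instance, the modified capacities lie in $\Gamma\cup\{K\}$, so Lemmas 3 and 2(b) give the second.

For derandomization, write $A_t(i,s)$ for the events in Lemma 3 and put

$$\Psi=\sum_{i,s}\mathcal P^{i,s}\sum_t\mathbf 1[A_t(i,s)].$$

This quantity never exceeds the value obtained, and both bounds above were proved for $\mathbb E\Psi$. A ticket matters only through its user $i$ and the position of $\theta$ among the numbers $y^i_u$. There are thus $O(n|V|)$ ticket types. We fix the tickets in order, each time choosing a type that maximizes the conditional expectation of $\Psi$.

To compute this expectation, we need the probability that a given number of fresh tickets keeps the counts in $E_0,\dots,E_k$ below given residual bounds. The count in $E_k$ is binomial. Given the count in $E_l$, the count in $E_{l-1}$ is binomial as well. A dynamic program over $l$ and the count therefore finds the probability in $O(|V|K^2)$ operations on rationals of polynomial size. □

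Theorems 1 and 3 show that, unless P = NP, the threshold is exactly $\alpha(\Gamma)$ on $\Gamma$-instances and exactly 1/2 overall.

### C. Unequal Bandwidths

The two extensions draw tickets from a Poisson process $\Pi$ with intensity measure $\mu$. We use the Mecke formula [19, Theorem 4.1]: for nonnegative $f$,

$$\mathbb E\sum_{x\in\Pi}f(x,\Pi\setminus\{x\})=\int\mathbb E f(x,\Pi)\,\mu(dx).$$

*Theorem 4:* Let $0<\delta<1/4$, and suppose $\max_i b^i\le\delta\,\mathcal C_{u,u^+}$ for every default link. Then SFS-DF has a randomized $(1/2-2\delta)$-approximation running in expected polynomial time.

*Proof:* Solve (5) with its capacity constraint replaced by $\sum_i y^i_u\le\mathcal C_u$ and $\sum_i b^iy^i_u\le\mathcal C_{u,u^+}$. For each user, draw a unit-intensity Poisson process of tickets $(\theta,r)\in(0,1]^2$, where $r$ is the ticket's *time*. Covering is defined as before.

Honor a ticket at $u$ if it covers $u$ and the following holds at every $v\ne d$ on the path from $u$: this ticket and all earlier tickets covering $v$ together fit both $\mathcal C_v$ and $\mathcal C_{v,v^+}$. Considering the last ticket honored at each node shows that (1) holds.

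Fix $i,s$ with $y^i_s>0$, and define $u_l$ and $E_l$ as in Lemma 3. Put $\kappa=1-\delta$ and $B_l=\mathcal C_{u_l,u_l^+}$. For $0<r<\kappa$, define two events concerning the tickets before time $r$:

- $A$: none lies in $E_0$, and fewer than $\mathcal C_{u_l}$ lie in $E_l$ for each $l\ge1$.
- $A'$: the total bandwidth $X_l$ of those in $E_l$ is at most $\kappa B_l$ for each $l\geq1$.

If both occur, a ticket added to $E_0$ at time $r$ is the first in $E_0$ and is honored at $s$. The Mecke formula gives

$$\Pr[s\in T^i]\ge y^i_s\int_0^\kappa\Pr[A\cap A']\,dr. \tag{7}$$

Lemma 1(b) gives $\Pr[A]\ge1-r$. To bound $\Pr[A']$, scale so that $\max_j b^j=1$. Then $B_l\ge1/\delta$ and $\mathbb EX_l\le rB_l$.

Put $a=\ln(\kappa/r)$ and $X_0=0$. The sequence $X_l$ has independent compound Poisson increments, and $e^{ab}-1\le b(e^a-1)$ for $b\in[0,1]$. Hence

$$M_l=\exp\big(aX_l-(e^a-1)\mathbb EX_l\big)$$

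is a nonnegative supermartingale with $M_0=1$. If $X_l>\kappa B_l$, then

$$\ln M_l\ge B_l\big(\kappa\ln(\kappa/r)-\kappa+r\big)\ge\frac{(\kappa-r)^2}{2\delta}.$$

The last step holds because the bracket and its derivative in $r$ vanish at $r=\kappa$, while its second derivative is $\kappa/r^2\ge1$. The maximal inequality for nonnegative supermartingales now gives $\Pr[A']\ge1-e^{-(\kappa-r)^2/(2\delta)}$.

Both events are decreasing in finitely many independent Poisson counts. By Harris's inequality [20], $\Pr[A\cap A']\ge\Pr[A]\Pr[A']$. Substituting $z=\kappa-r\le1-r$, the integral in (7) is at least

$$\int_0^\kappa z\big(1-e^{-z^2/(2\delta)}\big)\,dz\ge\frac{\kappa^2}2-\delta\ge\frac12-2\delta. \qquad\square$$

Theorem 1 holds with arbitrarily large link capacities. The constant 1/2 in Theorem 4 therefore cannot be increased unless NP ⊆ BPP.

### D. Reusing the Current Path

Suppose now that user $i$ pays nothing for the nodes and links on the default path from $\varsigma^i$. Candidate cells on that path are then prepared for free.

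*Theorem 5:* Equal-bandwidth SFS-DF with reuse of current paths has a randomized 1/4-approximation running in expected polynomial time.

*Proof:* Delete the current path of user $i$ from the tree, and introduce one *agent* for each remaining component. Agent $j$ has a top node $a_j$, the node of its component nearest to $d$. Its variables $y^j_u\in[0,1]$ vanish outside the component and are nondecreasing toward $a_j$. Solve the resulting version of (5), using the original capacities $c_u$ without taking path minima.

For each agent, draw tickets $(\theta,r)\in(0,1]^2$ from a Poisson process of intensity 1/2. Order them by the distance from their agent's top node to $d$, nearest first, and then by $r$. Honor a ticket of $j$ at $u$ if it covers $u$ and, at each node $v$ from $u$ to $a_j$, fewer than $c_v$ earlier tickets cover $v$. Feasibility follows as before.

Consider a ticket of $j$ covering $s$, and let $s=u_1,\dots,u_k=a_j$ be the path. If an earlier ticket covers $u_l$, its top node is $a_j$ or lies beyond $a_j$ toward $d$. It therefore covers $u_{l+1},\dots,u_k$ as well.

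Thus the sets $F_l$ of possible earlier tickets covering $u_l$ are nested, and $F_l$ has intensity at most $c_{u_l}/2$. The set $F_0\subseteq F_1$ of possible earlier tickets of $j$ covering $s$ has intensity at most 1/2. By Lemma 1(b), with probability at least 1/2 our ticket is honored at $s$ and is the first ticket of $j$ covering $s$. Such tickets have total intensity $y^j_s/2$, so the Mecke formula shows that $s$ is prepared with probability at least $y^j_s/4$. □

## VI. Algorithm Design for Dynamic Routing

### A. Algorithm Design

For dynamic routing with equal bandwidths $b$, we ignore sharing until the last step.

---

**Algorithm 2** Per-Cell Flow and Merge

1. Give each node $u\neq d$ capacity $\mathcal C_u$ and each link $(u,v)$ capacity $\lfloor\mathcal C_{u,v}/b\rfloor$.
2. Add a source. For each user $i$ and each $s\in\mathbb S^i$, add an arc from the source to $s$ with capacity 1 and profit $\mathcal P^{i,s}$.
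3. Compute an integral maximum-profit flow to $d$, and decompose it into paths, discarding cycles.
4. Merge each user's paths into a tree, as in Proposition 1.

---

### B. Algorithm Analysis

*Theorem 6:* Algorithm 2 is a deterministic polynomial-time $1/\zeta$-approximation for equal-bandwidth SFS-DY.

*Proof:* After splitting nodes, Step 3 is a minimum-cost flow problem with integral capacities. Every per-cell setup gives an integral flow of the same profit, and every integral flow decomposes into such a setup. Step 3 therefore finds the per-cell optimum. Proposition 1 completes the proof. □

By Theorem 2, this ratio is optimal for every fixed $\zeta\geq 2$ unless P = NP.

## VII. Evaluation

Our results are worst-case guarantees, and we report no experiments. Table I evaluates the thresholds. The first four rows follow directly from (3) and (4).

**TABLE I. Exact thresholds for one server and equal bandwidths, assuming P ≠ NP**

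| Routing | Restriction | Threshold | Value |
|---|---|---|---|
| Default | $\Gamma=\{1\}$ | $1-e^{-1}$ | 0.6321 |
| Default | $\Gamma=\{1,2\}$ | $\frac34-\frac54e^{-2}$ | 0.5808 |
| Default | $\Gamma=\{1,3\}$ | $\frac{19}{27}-\frac{67}{27}e^{-3}$ | 0.5802 |
| Default | $\Gamma=\{1,2,3\}$ | $\frac23-\frac{13}6e^{-3}$ | 0.5588 |
| Default | none | $\frac12$ | 0.5000 |
| Dynamic | $\zeta=6$ | $\frac16$ | 0.1667 |

The first row recovers the maximum coverage threshold. The hard instances for the next two rows have just three tiers: cells, macro cells, and a gateway. So three tiers are already strictly harder than maximum coverage. The last row uses the value of $\zeta$ that [1] gives for a typical cellular layout.

## VIII. Conclusion

Sharing a user's alternative reservations can multiply the optimal FSHR by $\zeta$. With one server and equal bandwidths, half of the shared optimum can be obtained on any default routing tree. With dynamic routing the fraction is $1/\zeta$. Both bounds are tight unless P = NP, the first for unrestricted $\zeta$ and the second for each $\zeta\ge2$.

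Several cases remain open. Default routing may admit better ratios for small fixed $\zeta$. Our dynamic routing reduction uses one-way links and does not cover symmetric networks. With reuse of current paths, Theorems 1 and 5 leave a gap between 1/4 and 1/2. We have not treated several servers or large unequal demands.

## Appendix A: Proof of Theorem 1

We use the following form of label cover [12, Proposition 3.2]. An instance consists of a regular $m$-uniform hypergraph $(W,E)$, a label set $\Lambda$, and maps $\pi_{e,w}:\Lambda\to[D]$ for $w\in e$. For all fixed $m\ge2$ and $\eta>0$, there is a constant $D$ for which it is NP-hard to distinguish two cases:

- **Yes:** Some labeling $\lambda:W\to\Lambda$ makes the $m$ values $\pi_{e,w}(\lambda(w))$, $w\in e$, equal on every edge $e$.
- **No:** For every labeling, two of these values coincide on at most an $\eta$ fraction of the edges.

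By Lemma 2(b), choose $m\ge\max\{2,\gamma_h\}$ with $\Phi^\Gamma_m(m)\le\alpha(\Gamma)+\varepsilon/3$. Put $M=\lceil3m/\varepsilon\rceil$ and $\eta=\varepsilon/(3M^2)$.

*1) Construction:* The users are the pairs $(w,a)\in W\times\Lambda$. A *scenario* consists of an edge $e$ and bijections $\rho_1,\dots,\rho_D:e\to[m]$. In this scenario, user $(w,a)$ has *rank* $\rho_{\pi_{e,w}(a)}(w)$ if $w\in e$, and infinite rank otherwise.

The *level-$l$ view* of a scenario consists of $e$ and the sets $\rho_x^{-1}([\gamma_k])$ for all $x\in[D]$ and $l\le k\le h$. It determines which users have rank at most $\gamma_l$. For $l<h$, it also determines the level-$(l+1)$ view.

Create a node of capacity $\gamma_l$ for each level-$l$ view. For $l<h$, its next hop is the corresponding level-$(l+1)$ view. All level-$h$ nodes lead to one gateway of capacity $|W|$. These capacities can be imposed through TCAM alone, or through bandwidth alone with $b=1$. There are $|E|(m!)^D$ scenarios, so the network has polynomial size.

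The level-1 nodes are cells. Let $Z$ be their number. A user's candidate cells are those in which it has rank 1. By symmetry and regularity, all users have the same number $\zeta$ of candidates, and we give each candidate probability $1/\zeta$. Each user also has a private current cell, linked directly to $d$, where it stays with probability zero. Reusing current paths is therefore of no help in these instances.

Call a level-1 cell *useful* if it holds a user of rank 1. Each such cell holds at most one user, and all of them arise from equally many scenarios. For a uniformly random scenario, it follows that

$$\mathcal R=\frac Z\zeta\,\Pr[\text{the scenario's cell is useful}]. \tag{8}$$

*2) Yes case:* Admit the users $(w,\lambda(w))$ at the gateway. At each level-$l$ node, hold those with rank at most $\gamma_l$. On each edge $e$, the $m$ admitted users take their ranks from the same bijection. Hence each level-$l$ node holds exactly $\gamma_l$ users, all of whom are also held at its next hop. Every level-1 cell is useful, so the probability in (8) is 1.

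*3) No case:* Fix a feasible setup. Let $\Lambda_w$ be the set of labels $a$ such that $(w,a)$ is held at the gateway. Then $\sum_w|\Lambda_w|\le|W|$. For an edge $e$, put

$$Q_e=\{(w,\pi_{e,w}(a)):w\in e,\ a\in\Lambda_w\}.$$

By regularity, the average of $|Q_e|$ over all edges is at most $m$. Call $e$ *clean* if the pairs in $Q_e$ have distinct second coordinates.

At most a $1/M$ fraction of the vertices have $|\Lambda_w|>M$, and they meet at most an $m/M$ fraction of the edges. Label each vertex with a random element of $\Lambda_w$, or arbitrarily if this set is empty. On any other unclean edge, two projected labels coincide with probability at least $1/M^2$. The fraction of unclean edges is therefore at most

$$m/M+\eta M^2\le2\varepsilon/3.$$

Fix a clean edge $e$ and a level-$l$ node $u$ whose view has edge $e$. Consider the users $(w,a)$ held at $u$ that have rank at most $\gamma_l$. Let $N(u)\le\gamma_l$ count the distinct pairs $(w,\pi_{e,w}(a))$ among them. Users with the same pair always have the same rank. We claim that

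$$\Pr[\text{the cell is useful}\mid\text{the level-}l\text{ view is }u]\le\varphi_l(N(u)). \tag{9}$$

For $l=1$, this is the definition of a useful cell. Let $l>1$. Conditioned on the view $u$, the bijections remain independent, and each is uniform among those consistent with $u$. Since $e$ is clean, the $N(u)$ pairs use different bijections. Their ranks are therefore independent and uniform on $[\gamma_l]$.

The number $Y$ of these pairs with rank at most $\gamma_{l-1}$ thus has law $\mathrm{Bin}(N(u),\gamma_{l-1}/\gamma_l)$. The scenario's level-$(l-1)$ node $u'$ holds only users held at $u$, so $N(u')\le Y$. Induction, monotonicity of $\varphi_{l-1}$, and (3) prove (9).

Given only $e$, the ranks of the pairs in $Q_e$ are independent and uniform on $[m]$. The same argument at the gateway bounds the probability of a useful cell by

$$\mathbb E\,\varphi_h(\mathrm{Bin}(|Q_e|,\gamma_h/m))=\Phi^\Gamma_m(|Q_e|).$$

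By Lemma 2(a), $\Phi^\Gamma_m$ is nondecreasing and concave. Averaging over $e$ with Jensen's inequality shows that the probability in (8) is at most

$$\Phi^\Gamma_m(m)+2\varepsilon/3\le\alpha(\Gamma)+\varepsilon.$$

As $\varepsilon$ is arbitrary, this proves the first statement. For the second, take $\Gamma=[h]$ with $h$ large and apply (6). ■

## Appendix B: Proof of Theorem 2

Given a directed graph $H$ with distinct nodes $\sigma_1,\tau_1,\sigma_2,\tau_2$, it is NP-complete to decide whether $H$ contains node-disjoint paths from $\sigma_1$ to $\tau_1$ and from $\sigma_2$ to $\tau_2$ [21]. We reduce from this problem.

*1) Orders on the users:* Put $p=\lceil\zeta/\varepsilon\rceil$. The users are the $n=p^\zeta$ vectors in $[p]^\zeta$. For $q\in[\zeta]$, let $\prec_q$ be the lexicographic order in which coordinate $q$ is compared in reverse.

If $q\ne q'$, any set of users on which $\prec_q$ and $\prec_{q'}$ agree has at most $n/p$ members. Indeed, no two members can first differ in coordinate $q$. Within the set, coordinate $q$ is therefore determined by the preceding coordinates.

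*2) Construction:* A *switch* is a copy of $H$ with new entry nodes $a,a'$, new exit nodes $z,z'$, and the links

$$a\to z,\quad a'\to z',\quad a\to\sigma_1,\quad \tau_1\to z',\quad a'\to\sigma_2,\quad \tau_2\to z.$$

It can always carry disjoint paths from $a$ to $z$ and from $a'$ to $z'$. It can carry disjoint *crossing* paths, from $a$ to $z'$ and from $a'$ to $z$, exactly when $H$ is a yes-instance.

Create hubs $o_1,\dots,o_n$, each linked to $d$. For each $q\in[\zeta]$, create a separate block of $n$ directed wires. Wire $j$ starts at a new cell and ends at $o_j$. This cell is a candidate, with probability $1/\zeta$, of the $j$th user in the order $\prec_q$. Current cells are private and have probability zero, as in Appendix A.

In each block, insert switches on the wire pairs $(1,2),(2,3),\dots,(n-1,n)$, and repeat this sequence $n$ times. A switch on $(j,j+1)$ has $a,z$ on wire $j$ and $a',z'$ on wire $j+1$. As in bubble sort, every permutation of the wires can be obtained by crossing a suitable subset of the switches.

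Every node other than $d$ has one TCAM entry, and bandwidth is ample. The trees of different users must therefore be disjoint outside $d$.

*3) Yes case:* Assign a different hub to each user. In each block, set the switches so that disjoint paths connect each user's cell to its hub. A user's $\zeta$ paths meet only at that hub, so together with its link to $d$ they form a tree. Every candidate cell is prepared, and $\mathcal R=n$.

*4) No case:* Fix a feasible setup. Each hub belongs to at most one user, its *owner*. For each user whose cell in block $q$ is prepared, follow its tree from that cell to a hub. Let $A_q$ be the set of hubs reached. These hubs have distinct owners, and

$$\mathcal R=\frac1\zeta\sum_q|A_q|.$$

Two disjoint paths in a block can change their relative order only by crossing in the same switch, which is now impossible. The owners of the hubs in $A_q$, read in hub order, are therefore increasing under $\prec_q$.

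For $q\ne q'$, the orders $\prec_q$ and $\prec_{q'}$ thus agree on the owners of $A_q\cap A_{q'}$. Hence $|A_q\cap A_{q'}|\le n/p$, and

$$\sum_q|A_q|\le\Big|\bigcup_qA_q\Big|+\sum_{q<q'}|A_q\cap A_{q'}|\le n+\binom\zeta2\frac np .$$

It follows that $\mathcal R\le\big(1/\zeta+\zeta/(2p)\big)n\le(1/\zeta+\varepsilon)n$. ■
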